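# The Price of Network Control without CSI in Slowly Fading Downlinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opportunistic scheduling and power control are normally driven by Channel State Information (CSI). We ask how much of their gain can be recovered from the acknowledgments (ACKs) of rateless codes alone. We consider a downlink with a fixed number of receivers and Gauss–Markov Rayleigh fading with a large coherence time $T_c$. The codes are ideal and have at most $L$ packets, each packet carries one message, and the number of unfinished messages is bounded. We prove that the smallest possible gap to the *perfect-CSI* optimal utility is

$$\Theta\big(\min\{T_c^{-1/3},\,1/L\}+T_c^{-\beta}\big).$$

Here $\beta=1/2$ if the average power constraint is active, and $\beta=2/3$ if only the peak power is limited. This gap is attained with no CSI. The lower bound holds for every control scheme in the model, even if all receivers report noisy CSI of any fixed accuracy in every slot. For unlimited block-size, we also determine how accurate the reports must be before they improve the order of the gap.

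## I. Introduction

A base station that knows its channels can serve each receiver near its peaks and save power in fades [3]. This knowledge costs feedback, which led Sun, Koksal, Lee, and Shroff [1] to ask how a downlink should be controlled without it. They used rateless codes, which send packets until the receiver has collected enough mutual information to decode. For channels that are i.i.d. across time, their scheme comes within $O(1/L_{av})$ of the utility of infinite block-size codes, where $L_{av}$ is the average block-size. The approach was extended to multicast in [2].

The benchmark of [1] chooses the receiver and the power from the current imperfect CSI. With no CSI, it therefore contains no opportunistic gain. In a correlated channel, such as the autoregressive model simulated in [1], ACKs carry information about future channel states. The natural benchmark is then the perfect-CSI optimum. The control problem becomes a constrained partially observed Markov decision problem (CPOMDP), in which every choice of message size is also a measurement.

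Scheduling from ACKs has been studied extensively for finite-state Markov channels [5]–[7], and recently with unknown statistics [8]. For continuous fading and fixed-rate codes, rate adaptation and greedy resource allocation were developed in [9], [10]. Retransmission protocols with delayed CSI were analyzed for i.i.d. fading in [4]. The closest scaling law that we know comes from pricing: a seller facing a value that moves randomly by $\sigma$ per step loses $\tilde\Theta(\sigma^{2/3})$ per step [11]. This is the analogue of a single link with fixed-rate codes. To our knowledge, the optimal loss of a rateless downlink with correlated fading was not known.

Our contributions, for the model of Section II and large $T_c$, are as follows.

- We solve the CPOMDP up to a constant factor in the utility gap, for every block-size limit $L$. Fixed-rate codes lose $\Theta(T_c^{-1/3})$. Rateless codes reduce this to $\Theta(T_c^{-1/2})$ under an active average power constraint, and to $\Theta(T_c^{-2/3})$ under a peak constraint alone.
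- We show that noisy CSI of any fixed accuracy does not improve these orders. For $L=\infty$, we find the order of the gap for every report noise level down to $1/T_c$.
- We develop a converse for adaptive rateless schemes. One cannot charge a fixed loss to each ACK, because on a slow channel a message can be sized to finish with almost no waste. We show instead that *ACKs that waste little reveal little*.

Our algorithms use familiar ingredients: asymmetric outer-loop adaptation [13], doubling search [14], and the idea from Brownian bandits of measuring less often when the best choice is clear [12].

## II. Problem Formulation

One transmitter serves $S\ge2$ backlogged receivers in slotted time. As in the simulations of [1], the channels and the CSI reports are

$$h_s[t+1]=\sqrt{1-\sigma^2}\,h_s[t]+\sigma n_s[t],\qquad \hat h_s[t]=\sqrt\rho\,h_s[t]+\sqrt{1-\rho}\,\hat n_s[t].$$

The variables $n_s[t],\hat n_s[t]$ are i.i.d. $\mathcal{CN}(0,1)$, and the channels are stationary. The coherence time is $T_c=\sigma^{-2}$. The case $\rho=0$ means no CSI.

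Let $a_s[t]=|h_s[t]|$. A packet sent to receiver $s$ with power $P\in[0,P_{peak}]$ provides the mutual information

$$I_s(a_s[t],P)=\ln(1+\gamma_s a_s[t]^2P),\qquad \gamma_s>0 .$$

Message sizes are measured in the same unit.

### A. Rateless Codes and Control Schemes

Each receiver has at most $J$ open messages, where $J\ge1$ is fixed. In each slot, the transmitter may drop open messages and open new ones of any positive size. It then idles, or sends one packet of one open message at a power of its choice.

A message is decoded and acknowledged as soon as its accumulated mutual information reaches its size. The excess is called the *overshoot*. A message that is not decoded after $L$ packets is dropped, and dropped messages deliver nothing. Thus $L=1$ gives fixed-rate codes, and $L=\infty$ gives unrestricted rateless codes.

Decisions may depend on past ACKs, past and current reports, the channel statistics, and private randomness.

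The model of [1] has $J=1$. Unlike [1], we limit every block-size rather than the average, allow dropping, and do not cap the mutual information.

### B. Utility Maximization Problem

Let $\bar x_s$ be the lower limit of the expected amount delivered to receiver $s$ per slot. The upper limit of the expected average power must be at most $P_{av}\in(0,P_{peak}]$. The objective is $U(\bar{\mathbf x})=\sum_sU_s(\bar x_s)$. Each $U_s$ is concave and continuously differentiable on $[0,\infty)$, with a positive derivative.

With perfect CSI, the transmitter can choose the receiver and the power as a randomized function of $\mathbf a[t]$, and deliver the full mutual information of every slot. Let $\mathbf x^*$ maximize $U$ over the closure of the resulting rate region. It does not depend on $T_c$. We study

$$\Delta(L)=U(\mathbf x^*)-\sup U(\bar{\mathbf x}),$$

where the supremum is over the schemes of Section II-A that meet the power constraint.

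The system is *power-limited* if $P_{av}<P_{peak}$, and then we set $\beta=1/2$. It is *peak-limited* if $P_{av}=P_{peak}$, and then we set $\beta=2/3$.

Throughout, $\|\cdot\|$ is the maximum norm. The letters $c,C,T_0$ denote positive constants, which may change from line to line. Unless stated otherwise, they depend only on $S,J,\gamma_s,U_s,P_{av},P_{peak}$.

### C. Main Results

**Theorem 1.** *Fix $\rho\in[0,1)$. There are constants, which may also depend on $\rho$, such that for all $T_c\ge T_0$ and all $L\in\{1,2,\dots,\infty\}$,*

$$c\le\frac{\Delta(L)}{\min\{T_c^{-1/3},1/L\}+T_c^{-\beta}}\le C .$$

*The upper bound is attained without reports and with one open message per receiver.*

The tradeoff between block-size and utility thus has three regimes.

| Block-size limit | Optimal gap |
|---|---|
| $1\le L\le T_c^{1/3}$ | $\Theta(T_c^{-1/3})$ |
| $T_c^{1/3}\le L\le T_c^{\beta}$ | $\Theta(1/L)$ |
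| $L\ge T_c^{\beta}$ | $\Theta(T_c^{-\beta})$ |

**Theorem 2.** *There are constants, independent of $\rho$, such that for all $T_c\ge T_0$ and $0\le\rho\le1-1/T_c$,*

$$c\le\frac{\Delta(\infty)}{\min\{T_c^{-\beta},\sqrt{(1-\rho)/T_c}\}}\le C .$$

In a peak-limited system with $L=\infty$, reports therefore improve the order of the gap only when $1-\rho=o(T_c^{-1/3})$.

## III. Cross-layer Network Control

Fix weights $\boldsymbol\theta\in(0,1]^S$ and a power price $\lambda\in[0,1]$, with $\lambda=0$ in the peak-limited case. Define

$$v_s(b,P)=\theta_sI_s(b,P)-\lambda P,\quad V_s(b)=\max_Pv_s(b,P),\quad V(\mathbf a)=\max_sV_s(a_s).$$

Let $\pi(\mathbf a)$ be a pair $(s,P)$ that attains $V(\mathbf a)$. The first two derivatives of $I_s(b,P)$ in $b$ are bounded in absolute value by a constant $K$, for all real $b$.

The *reward* of a slot is the weighted amount delivered in it, minus $\lambda P[t]$. The *regret* of a scheme is $E\{V(\mathbf a)\}$ minus the lower limit of its expected average reward. We first bound the regret uniformly in $(\boldsymbol\theta,\lambda)$, and then pass to the utility.

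### A. Network Control Algorithms

The first algorithm uses only single-packet messages.

**Algorithm 1.** Let $\eta=T_c^{-1/3}$, and start with the estimates $\hat{\mathbf a}=\mathbf 0$. In each slot:

- **Transmission:** Let $(s,P)=\pi(\hat{\mathbf a}^+)$. Send a message of size $I_s(\hat a_s^+,P)$ with power $P$, or idle if this size is zero. A message that is not acknowledged is dropped and counts as a *failure*.
- **Update:** Add $\eta^2$ to every estimate. After a failure, also subtract $\eta$ from $\hat a_s$.

The second algorithm alternates short searches with long rateless transmissions. Its parameters are

$$W_0=\lceil T_c^{1-\beta}\rceil,\qquad W_j=3^jW_0,\qquad \eta=\sigma\sqrt{W_0},\qquad A=T_c^{1/8}.$$

In the power-limited case, let $j^*=0$. In the peak-limited case, let $j^*$ be the least $j$ with $W_j\ge T_c^{3/4}$, and let $d(\mathbf a)$ be the distance in $\|\cdot\|$ from $\mathbf a$ to the set

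$$\{\mathbf b\ge\mathbf 0:\ b_s=0\text{ for some }s,\ \text{ or }\ V_s(b_s)=V_{s'}(b_{s'})\text{ for some }s\ne s'\}.$$

To *test* a value $b$ for receiver $s$, send one packet of a message of size $I_s(b,P_{peak})$ at peak power, and drop the message if there is no ACK. The test passes exactly when $a_s[t]\ge b$. Values $b\le0$ are declared to pass, and values $b>A$ are declared to fail.

**Algorithm 2.** Start with $\hat{\mathbf a}=\mathbf 0$, and repeat the following round.

- **Search:** For each $s$, test $\hat a_s$. Move up after a pass and down after a fail, to distances $\eta,2\eta,4\eta,\dots$ from $\hat a_s$, until the outcome changes. Bisect on the grid $\eta\mathbb Z$ until some $b$ has passed and $b+\eta$ has failed. Set $\hat a_s=b$.
- **Scheduling and power allocation:** Let $(s,P)=\pi(\hat{\mathbf a})$. The *level* of the round is the least $j<j^*$ with $d(\hat{\mathbf a})\le2^j\eta$, or $j^*$ if there is none.
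- **Data phase:** Let $\ell=\min\{L,W_j\}$. Send messages of size $\frac\ell2I_s(\hat a_s,P)$ to receiver $s$ with power $P$, one after another. Drop a message that is not decoded after $\ell$ packets. If a message finishes early, or has size zero, idle until it has occupied $\lceil\ell/4\rceil$ slots. Start no new message once the phase has lasted $W_j$ slots.

A data phase lasts between $W_j$ and $2W_j$ slots. A search lasts at most $C\ln(2+A/\eta)$ slots, which is at most $W_0$ for large $T_c$.

### B. Performance Analysis

We need two facts, which are proved in the appendices.

**Lemma 1.** *For each $t$ and $n\ge1$, there is a random variable $Z\ge1$, independent of $\mathbf h[t]$, such that*

$$\max_{|k|\le n}\|\mathbf h[t+k]-\mathbf h[t]\|\le\sigma\sqrt n\,Z+\min\{1,n\sigma^2\}\,\|\mathbf a[t]\| .$$

*Each moment of $Z$ is bounded uniformly in $t$, $n$, and $\sigma$.*

Let $\omega(\mathbf a,r)$ be the supremum of $V(\mathbf a)-v_s(a_s,P)$ over all $(s,P)$ that are optimal for some $\hat{\mathbf a}\ge\mathbf 0$ with $\|\hat{\mathbf a}-\mathbf a\|\le r$. It is the worst loss caused by an estimation error of size $r$.

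**Lemma 2.** *For all $r>0$, uniformly in $(\boldsymbol\theta,\lambda)$,*

$$E\{\omega(\mathbf a,r)\}\le Cr^2. \tag{1}$$

*In the peak-limited case, we also have*

$$E\{(1+\|\mathbf a\|)1_{\{d(\mathbf a)\le r\}}\}\le Cr. \tag{2}$$

#### 1) Step One: Regret

**Lemma 3.** *For $T_c\ge T_0$, Algorithm 1 has regret at most $CT_c^{-1/3}$.*

*Proof.* Let $F_t$ indicate a failure in slot $t$, and let $\hat V_t=V(\hat{\mathbf a}[t]^+)$. A slot without a failure has reward $\hat V_t$. A failure requires $\hat a_s>a_s\ge0$, so the estimates stay above $-\eta$. Hence $\sum_{t<T}F_t\le S(\eta T+1)$.

The function $\Phi=\sum_s\int_0^{\hat a_s}V_s(b^+)\,db$ is nonnegative, starts at zero, and has a Lipschitz gradient. Its increment in slot $t$ is at most

$$S\eta^2\hat V_t-\eta\hat V_tF_t+C(\eta^4+\eta^2F_t).$$

Summing over $t$ gives $\sum\hat V_tF_t\le S\eta\sum\hat V_t+C(\eta T+1)$. The total reward is therefore at least

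$$(1-S\eta)\sum_{t<T}\hat V_t-C(\eta T+1). \tag{3}$$

If the last failure of receiver $s$ was in slot $t-k$, then $\hat a_s[t]\ge a_s[t-k]-\eta+\eta^2k$. If there was none, then $\hat a_s[t]=\eta^2t$. Thus

$$a_s[t]-\hat a_s[t]\le\eta+Y_t+(\|\mathbf a[t]\|-\eta^2t)^+,$$

where $Y_t=\sup_{k\ge0}\{\|\mathbf a[t]-\mathbf a[t-k]\|-\eta^2k\}$.

Let $X_n=\max_{0\le k\le n}\|\mathbf a[t]-\mathbf a[t-k]\|$ and $n_i=2^i\lceil1/\eta\rceil$. Lemma 1 gives $E\{X_n^4\}\le C\sigma^4n^2=C\eta^6n^2$. Using $(x-b)^+\le x^4/b^3$, we obtain

$$E\{Y_t\}\le E\{X_{n_0}\}+\sum_{i\ge1}E\{(X_{n_i}-\eta^2n_i/2)^+\}\le C\eta+\sum_{i\ge1}\frac C{n_i}\le C\eta .$$

Since $V$ is Lipschitz and nondecreasing on the nonnegative orthant, $\liminf_tE\{\hat V_t\}\ge E\{V(\mathbf a)\}-C\eta$. Substituting this into (3) proves the lemma. ∎

**Lemma 4.** *For $T_c\ge T_0$, Algorithm 2 has regret at most $C(1/L+T_c^{-\beta})$.*

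*Proof.* The rounds start at random times. We handle this by charging all losses to data slots, and bounding each charge by a stationary function of the channel.

A slot $t$ in a data phase is charged three amounts:

1. its decision loss $V(\mathbf a[t])-v_s(a_s[t],P)$;
2. an equal share of the waste of its message, which is $\theta_s$ times the difference between $\sum_{t'}I_s(a_s[t'],P)$ and the amount delivered, where the sum includes the idle slots of the message;
3. an equal share, within the data phase, of the loss in the following search.

Apart from the first search and the last round, which contribute $o(T)$ in expectation, these charges cover the regret.

Call $t$ *regular* if all amplitudes within $3W_{j^*}$ slots of $t$ are at most $A$. A slot is irregular with probability at most $CT_c\exp(-A^2)$. Every charge is at most $C$ times one plus the largest of these amplitudes. By the Cauchy–Schwarz inequality, irregular slots contribute $O(1/T_c)$.

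Now let $t$ be a regular data slot of level $j$, and put

$$r_j=\eta+2\max_{|k|\le3W_j}\|\mathbf a[t+k]-\mathbf a[t]\| .$$

The range of the maximum contains the data phase and the searches on both sides of it. In the preceding search, each estimate passed and its upper neighbor on the grid failed. Hence $\|\hat{\mathbf a}-\mathbf a[t']\|\le r_j$ throughout this range. We bound the three charges in turn.

- The decision loss is at most $\omega(\mathbf a[t],r_j)$.
- If $P=0$, there is no waste. Suppose $P>0$ and $\hat a_s>4r_j$. By concavity in $a_s^2$, each packet provides between $\frac9{16}$ and $\frac{25}{16}$ times $I_s(\hat a_s,P)$. The message is then decoded without idling, and its waste is at most the information of one packet. If instead $\hat a_s\le4r_j$, each slot wastes at most $Cr_j^2$.
- The next search takes at most $C\ln(2+r_j/\eta)$ slots. Each loses at most $C(1+\|\mathbf a[t]\|+r_j)$.

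Suppose $j\ge1$ and $r_j\le2^{j-3}\eta$. Then $\hat a_s\ge d(\hat{\mathbf a})>2^{j-1}\eta\ge4r_j$, so the decision is optimal and the message is decoded without idling. Also, $j<j^*$ implies $d(\mathbf a[t])\le2^j\eta+r_j$. Whatever its level, the charge of $t$ is therefore at most

$$\frac{C(1+\|\mathbf a\|+r_{j^*})}L+\sum_{j=0}^{j^*}(D_j+G_j),$$

where $\mathbf a=\mathbf a[t]$ and

$$D_j=\big[\omega(\mathbf a,r_j)+Cr_j^2\big]\,1_{\{j=0\text{ or }r_j>2^{j-3}\eta\}},$$

$$G_j=\frac{C(1+\|\mathbf a\|+r_j)\ln(2+r_j/\eta)}{W_j}\,1_{\{j=j^*\text{ or }d(\mathbf a)\le2^j\eta+r_j\}}.$$

We have $\sigma\sqrt{W_j}=3^{j/2}\eta$ and $\sigma\sqrt{W_j}\,A\le2$. By Lemma 1, a regular slot satisfies $r_j\le3^{j/2}\eta Z_j$, where $Z_j\ge1$ is independent of $\mathbf a$ and has uniformly bounded moments. All the bounds are nondecreasing in $r_j$, so we may substitute $3^{j/2}\eta Z_j$ and condition on $Z_j$.

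On regular slots, (1) bounds the mean of $D_j$ by

$$C3^j\eta^2E\big\{Z_j^21_{\{Z_j>(2/\sqrt3)^j/8\}}\big\}\le C2^{-j}\eta^2,$$

where we used the fifteenth moment of $Z_j$. By (2), the mean of $G_j$ is at most $C(1+j)2^j\eta/W_j$ for $j<j^*$. The mean of $G_{j^*}$ is at most $C(1+j^*)/W_{j^*}$. Hence the regret is at most

$$C\Big(\frac1L+\eta^2+\frac\eta{W_0}\sum_{j<j^*}(1+j)\Big(\frac23\Big)^j+\frac{1+j^*}{W_{j^*}}\Big)\le C\Big(\frac1L+T_c^{-\beta}\Big).\qquad∎$$

The terms $1/L$ and $G_j$ also bound the number of messages and tests per slot. Algorithm 2 therefore uses only $O(1/L+T_c^{-\beta})$ ACKs per slot on average.

**Lemma 5.** *If $T_c\ge T_0$, $L=\infty$, and $1/2\le\rho\le1-1/T_c$, some scheme has regret at most $C\sqrt{(1-\rho)/T_c}$.*

*Proof.* Let $W=\lceil\sqrt{(1-\rho)T_c}\rceil$. After the first $W$ slots, use $\pi(\hat{\mathbf a}[t])$ with

$$\hat a_s[t]=\Big|\frac1{W\sqrt\rho}\sum_{k=0}^{W-1}\hat h_s[t-k]\Big| .$$

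The averaged noise is independent of the channel, and its variance is $(1-\rho)/(\rho W)\le2\sigma^2W$. On $\{\|\mathbf a[t]\|\le A\}$, Lemma 1 bounds the estimation error by $\sigma\sqrt WZ$, where $Z$ is independent of $\mathbf a[t]$ and has bounded moments. The complementary event contributes $O(1/T_c)$. By (1), the mean decision loss is at most $C\sigma^2W$.

Use messages of a fixed size $M$, and never drop them. The ACK rate is at most $C/M$. By the Cauchy–Schwarz inequality, the mean overshoot per slot is at most $C/\sqrt M$, which is negligible for large $M$. ∎

#### 2) Step Two: Utility

*Proof of the upper bounds in Theorems 1 and 2.* Suppose that regret at most $\epsilon$ is achievable for every $(\boldsymbol\theta,\lambda)$. A *frame* is a finite run of one of these schemes, after which all open messages are dropped. Let $\mathcal H$ be the convex hull of the expected per-slot rate and power vectors $(\mathbf x,\bar P)$ of all frames. This set is bounded.

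For each $(\boldsymbol\theta,\lambda)$, a long enough frame satisfies

$$\boldsymbol\theta\cdot\mathbf x-\lambda\bar P\ge E\{V(\mathbf a)\}-2\epsilon\ge\boldsymbol\theta\cdot\mathbf x^*-\lambda P_{av}-2\epsilon .$$

Normalize $\sum_s\theta_s+\lambda=1$, and extend to zero weights by continuity. By the separating hyperplane theorem, $\mathcal H$ contains a point with $x_s\ge x_s^*-3\epsilon$ for all $s$ and $\bar P\le P_{av}+3\epsilon$. In the peak-limited case, the power coordinate is omitted.

The channel is stationary, so deterministic time-sharing among finitely many frames achieves this point. Idling for a fraction $O(\epsilon)$ of the time restores the power constraint. Since $U$ is Lipschitz, $\Delta(L)\le C\epsilon$.

Lemmas 3 and 4 now give the upper bound in Theorem 1. Lemmas 4 and 5 give the one in Theorem 2, where Lemma 4 alone suffices for $\rho<1/2$. ∎

## IV. Lower Bounds

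Fix any scheme. Let $\boldsymbol\theta=\nabla U(\mathbf x^*)>\mathbf 0$, and define $v_s,V_s,V$ as before. By Lagrange duality, there is a price $\lambda\ge0$ with

$$E\{V(\mathbf a)\}=\boldsymbol\theta\cdot\mathbf x^*-\lambda P_{av}.$$

In the peak-limited case, we take $\lambda=0$. In the power-limited case, $\lambda>0$, because at price zero the value $E\{V(\mathbf a)\}$ can be approached only with average power tending to $P_{peak}$.

Fix a horizon $T$, and let $s[t]$ be the receiver served in slot $t$. Let $y_t$ be the smaller of the information in packet $t$ and the information that its message was still missing. Set $y_t=0$ if the slot is idle or the message is not decoded by time $T$. Define

$$\Gamma_t=V(\mathbf a[t])-\theta_{s[t]}y_t+\lambda P[t].$$

This is the decision loss plus the weighted unused information, and both are nonnegative. The $y_t$ add up to the amounts delivered, so the concavity of $U$ gives

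$$U(\mathbf x^*)-U(\bar{\mathbf x})\ge\liminf_{T\to\infty}\frac1T\sum_{t\le T}E\{\Gamma_t\}. \tag{4}$$

### A. Three Sources of Loss

We divide time into windows of $W$ slots. We will perturb one channel by an amount of order $\delta$ in a window, and show that a loss of order $\kappa$ results. There are three cases.

- **Case A (block-size).** Here $\rho$ is fixed and $L\le T_c^{2/3}$. Let $W=\max\{\lceil T_c^{1/3}\rceil,4JL\}$, $\delta=1/W$, and $\kappa=1$.
- **Case B (power control).** The system is power-limited. Let $W=\lceil\min\{T_c^{1-\beta},\sqrt{(1-\rho)T_c}\}\rceil$, $\delta=\sigma\sqrt W$, and $\kappa=\delta^2W$.
- **Case C (scheduling).** The system is peak-limited. Define $W$ and $\delta$ by the formulas of Case B, and let $\kappa=\delta W$.

Cases B and C assume $\rho\le1-1/T_c$. In all cases, $\sigma^2W\to0$, and for large $T_c$,

$$\kappa\le4,\qquad\delta^2\le\sigma^2W,\qquad\delta^2W\le4(1-\rho). \tag{5}$$

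Choose a small closed box $\mathcal N\subset(0,\infty)^S$, independent of $T_c$ and $\rho$, as follows.

- In Cases A and B, $V_1>V_s$ on $\mathcal N$ for all $s\ne1$.
- In Case B, also $P^*(a_1)=\theta_1/\lambda-1/(\gamma_1a_1^2)\in(0,P_{peak})$ on $\mathcal N$. This is the optimal power for receiver 1.
- In Case C, $V_1=V_2$ at the center, and $\min\{V_1,V_2\}>V_s$ on $\mathcal N$ for all $s>2$.

Such boxes exist, since the remaining amplitudes can be taken small. Let $v_0=\min_{\mathcal N}V>0$.

Let $\mathcal S$ be the concentric box of half the size, intersected in Case C with $\{|V_1-V_2|\le\delta\}$. Its probability $p$ is at least $c$ in Cases A and B, and at least $c\delta$ in Case C.

Fix a small constant $\varepsilon\le v_0/(4\theta_1)$. Slot $t$ is a *near miss* if $V(\mathbf a[t])\ge v_0$, the slot serves receiver 1, and the message still misses an amount in $(0,\varepsilon]$ after the slot.

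Define $g_t$ like $\Gamma_t$, but treat every message that is still open at the end of the window as if it will be decoded. Then $0\le g_t\le\Gamma_t$, and $g_t$ is determined by the end of the window. A window is *clean* if it contains no near miss and $\sum_tg_t\le\varepsilon^2\kappa$.

### B. Unclean Windows Are Costly

**Lemma 6.** *For fixed $\varepsilon$, the expected number of unclean windows up to time $T$ is at most*

$$\frac C\kappa\sum_{t\le T}E\{\Gamma_t\}+C\sigma^2T .$$

*Proof.* At most $\sum_t\Gamma_t/(\varepsilon^2\kappa)$ windows violate the bound on $\sum g_t$. It remains to count near misses.

Consider a near miss in slot $t$. If the message is not decoded by time $T$, then $\Gamma_t\ge v_0$. Otherwise, let $t'$ be the slot of its next packet. Then $y_{t'}\le\varepsilon$, so $\Gamma_{t'}\ge v_0/4$ unless $V(\mathbf a[t'])<v_0/2$. Different near misses use different slots in this argument.

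In the exceptional case, $V(\mathbf a[\cdot])$ completes a downcrossing of $[v_0/2,v_0]$ during $(t,t']$, while the message is open. Each downcrossing therefore accounts for at most $J$ exceptions.

Let the stopping times $\tau<\tau'$ delimit a downcrossing. Since $V$ is Lipschitz, $\|\mathbf h[\tau']-\mathbf h[\tau]\|\ge c$. The channel recursion then gives

$$1\le C\sigma^2\Big\|\sum_{\tau\le t<\tau'}\mathbf n[t]\Big\|^2+C\sigma^2\sum_{\tau\le t<\tau'}\|\mathbf a[t]\| .$$

Sum over the downcrossings, with all stopping times truncated at $T$. By optional stopping, their expected number is at most $C\sigma^2T$. Since $\kappa\le4$, the lemma follows. ∎

### C. Unclean Windows Cannot Be Avoided

**Lemma 7.** *Let $\varepsilon$ be small enough and $T_c\ge T_0$. Number the slots of a window $1,\dots,W$. Condition on the private randomness and on all channels and reports up to slot $0$. If $\mathbf a[0]\in\mathcal S$, the window is unclean with probability at least $c$.*

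*Proof.* By Lemma 1, there is a constant $C_1$ such that the event

$$\mathcal T=\Big\{\max_{1\le t\le W}\|\mathbf h[t]-\mathbf h[0]\|\le C_1\sigma\sqrt W\Big\}$$

has probability at least $1/2$. Let $\psi_t=\delta t/W$. For a constant $u_0\ge2$ and $|u|\le u_0$, define

$$h_1^u[t]=h_1[t]+u\psi_t\frac{h_1[0]}{|h_1[0]|}.$$

Leave the other channels and **all reports** unchanged.

Fix a realization in $\mathcal T$. For large $T_c$, all the perturbed amplitude vectors lie in $\mathcal N$, and $\partial_u|h_1^u[t]|\in[\psi_t/2,\psi_t]$. Hence there are constants $c_1,c_2>0$, independent of $u_0$, such that for every $P\in[0,P_{peak}]$,

$$c_1P\psi_t\le\partial_uI_1(|h_1^u[t]|,P)\le c_2P\psi_t. \tag{6}$$

Call $u$ clean if the scheme has a clean window on the perturbed channel.

*Step 1: Most clean values give the same ACKs.* Group the values of $u$ into cells according to their ACK history. Every cell is an interval. Indeed, if the history before slot $t$ is fixed, so are the actions through slot $t$. By (6), the outcome of slot $t$ then splits the cell at no more than one threshold.

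List the final cells that contain clean values, from left to right, as $Q_0,\dots,Q_m$. For $i\ge1$, consider the first slot in which the histories of $Q_{i-1}$ and $Q_i$ differ. It serves a message of receiver 1, of some size $M$.

Let $B(u)$ be the information accumulated by this message through that slot. By (6), on the common parent cell,

$$c_1k\le B'(u)\le c_2k,$$

where $k$ is the sum of $P[t]\psi_t$ over the packets of the message so far in the window. We have $B<M$ on $Q_{i-1}$ and $B\ge M$ on $Q_i$, so $k>0$.

A clean value in $Q_i$ has overshoot at most $4\varepsilon^2/\theta_1$. These values therefore lie in an interval of length at most

$$\frac{4\varepsilon^2}{\theta_1c_1k}.$$

A clean value in $Q_{i-1}$ has no near miss, so $B(u)<M-\varepsilon$. The clean values of the two cells are thus separated by a gap of length at least $\varepsilon/(c_2k)$.

These gaps are disjoint subsets of $[-u_0,u_0]$. Hence the clean values outside $Q_0$ have total measure at most $8u_0c_2\varepsilon/(\theta_1c_1)$. This is at most $1/2$ for small $\varepsilon$.

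*Step 2: The same ACKs cannot be clean at both ends.* Suppose $u\le-u_0+1$ and $u'\ge u_0-1$ are clean and give the same ACKs. They then give the same actions. For $t\ge W/2$, the two amplitudes of receiver 1 differ by at least $\delta/2$. We show that

$$\sum_t\big[g_t(u)+g_t(u')\big]\ge c\kappa, \tag{7}$$

with $c$ independent of $\varepsilon$. For small $\varepsilon$, this is a contradiction.

*Case A.* For small $\varepsilon$, every slot of a clean window serves receiver 1 with power at least some constant $P_0>0$. Moreover, no message served in the window is dropped in it. Otherwise, one $g_t$ would exceed a positive constant.

Messages that remain open at the end occupy at most $JL\le W/4$ slots. So at least $W/4$ slots with $t\ge W/2$ belong to messages decoded in the window. These messages have the same sizes under $u$ and $u'$. By (6), their total overshoot is larger under $u'$ by at least $c_1P_0\delta W/4$. This proves (7).

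*Case B.* Serving a receiver other than 1 loses at least a constant. Serving receiver 1 with power $P$, or idling with $P=0$, loses at least $c(P-P^*(a_1))^2$ by strong concavity. The derivative of $P^*$ is bounded below on $\mathcal N$. Hence each $t\ge W/2$ contributes at least $c\delta^2$ to (7).

*Case C.* On the unperturbed channel, $|V_1-V_2|\le C\delta$ throughout the window. By (6), we can fix $u_0$ so large that, for $t\ge W/2$, we have $V_2-V_1\ge\delta$ under $u$ and $V_1-V_2\ge\delta$ under $u'$. Every action loses at least $\delta$ under one of the two channels, which proves (7).

The constants are chosen in the order $u_0$, $\varepsilon$, $T_0$. By Step 2, one of the two unit intervals at the ends of $[-u_0,u_0]$ contains no clean value of $Q_0$. By Step 1, the unclean values therefore have measure at least $1/2$. This also holds if no value is clean.

*Step 3: Removing the perturbation.* The perturbation translates the Gaussian vector of innovations and report noises by $u\mathbf m$, for a fixed vector $\mathbf m$. Each innovation of receiver 1 moves by at most

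$$|u|\,\frac{\delta/W+\sigma^2\delta}\sigma\le\frac{2|u|\delta}{\sigma W}.$$

Each of its report noises moves by at most $|u|\delta\sqrt{\rho/(1-\rho)}$. By (5), $\|\mathbf m\|_2^2\le8$.

Let $q(u)$ be the probability that $u$ is unclean. The Gaussian likelihood ratio and the Cauchy–Schwarz inequality give $q(u)\le e^{8u^2}\sqrt{q(0)}$. Since $\Pr\{\mathcal T\}\ge1/2$, Fubini's theorem yields

$$\frac14\le\int_{-u_0}^{u_0}q(u)\,du\le2u_0e^{8u_0^2}\sqrt{q(0)} .$$

Thus $q(0)\ge c$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* By stationarity and Lemma 7, the expected number of unclean windows is at least $cp\lfloor T/W\rfloor$. In all three cases, $\sigma^2=o(p/W)$. For large $T_c$, Lemma 6 and (4) therefore give

$$\Delta(L)\ge c\,\kappa p/W .$$

In Cases B and C, the right-hand side is at least

$$c\delta^2\ge c\min\{T_c^{-\beta},\sqrt{(1-\rho)/T_c}\}.$$

This proves Theorem 2. For fixed $\rho$, it also gives $\Delta(L)\ge cT_c^{-\beta}$ for every $L$.

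Case A gives $\Delta(L)\ge c\min\{T_c^{-1/3},1/L\}$ for $L\le T_c^{2/3}$. For larger $L$, we have $1/L\le T_c^{-\beta}$, so the previous bound suffices. This proves Theorem 1. ∎

## V. Conclusion

In a Gauss–Markov Rayleigh downlink, ACKs alone recover the perfect-CSI utility as the coherence time grows. We have determined the order of the remaining loss for every block-size limit. Rateless codes begin to outperform fixed-rate codes in order at block-size $T_c^{1/3}$, and block-sizes beyond $T_c^\beta$ bring no further improvement in order. Noisy CSI of fixed accuracy changes neither conclusion.

We have not optimized the constants or tracked their dependence on $S$. The lower bounds assume one message per packet and a bounded number of open messages. The term $\min\{T_c^{-1/3},1/L\}$ is proved necessary for a hard block-size limit, whereas the term $T_c^{-\beta}$ is necessary under any block-size constraint.

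## Appendix A: Proof of Lemma 1

Let $\phi=\sqrt{1-\sigma^2}$ and $\boldsymbol\xi_k=\mathbf h[t+k]-\phi^{|k|}\mathbf h[t]$. These vectors are jointly Gaussian with $\mathbf h[t]$ and uncorrelated with it, so they are jointly independent of it. For $k>0$,

$$\boldsymbol\xi_k=\sigma\sum_{i=0}^{k-1}\phi^{k-1-i}\mathbf n[t+i].$$

The weights are monotone and lie in $[0,1]$. Summation by parts bounds $\|\boldsymbol\xi_k\|$ by $2\sigma$ times the largest norm of a partial sum of the innovations. By Doob's inequality, each moment of $\max_{0\le k\le n}\|\boldsymbol\xi_k\|/(\sigma\sqrt n)$ is uniformly bounded. The same holds for negative $k$, since the process is reversible.

Take $Z=1+\max_{|k|\le n}\|\boldsymbol\xi_k\|/(\sigma\sqrt n)$, and use $1-\phi^{|k|}\le\min\{1,n\sigma^2\}$. ∎

## Appendix B: Proof of Lemma 2

*Proof of (1).* Extend $v_s$ and $V$ to real amplitudes by the same formulas. Let $(s,P)$ be optimal for $\hat{\mathbf a}$, where $\|\hat{\mathbf a}-\mathbf a\|\le r$. The function

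$$H(\mathbf b)=V(\mathbf b)-v_s(b_s,P)+K\|\mathbf b-\hat{\mathbf a}\|_2^2$$

is a maximum of convex functions. It is nonnegative and vanishes at $\hat{\mathbf a}$.

Let $R=2S^2r$. The point $\mathbf a+2S(\mathbf a-\hat{\mathbf a})$ lies in the convex hull of the points $\mathbf a\pm R\mathbf e_i$. By convexity and nonnegativity,

$$(2S+1)H(\mathbf a)\le H\big(\mathbf a+2S(\mathbf a-\hat{\mathbf a})\big)\le\sum_{i=1}^S\big[H(\mathbf a+R\mathbf e_i)+H(\mathbf a-R\mathbf e_i)\big].$$

Subtract $2SH(\mathbf a)$. The second differences of $H-V$ are at most $CR^2$, so

$$\omega(\mathbf a,r)\le\sum_{i=1}^S\big[V(\mathbf a+R\mathbf e_i)+V(\mathbf a-R\mathbf e_i)-2V(\mathbf a)\big]+CR^2 .$$

Let $f$ be the Rayleigh density, extended by zero. With the other coordinates fixed, the mean of the $i$th bracket is

$$-\int[V(b+R)-V(b)]\,[f(b+R)-f(b)]\,db\le KR^2\int|f'(b)|\,db .$$

This proves (1).

*Proof of (2).* The density of $\mathbf a$, multiplied by $1+\|\mathbf a\|$, is at most a constant times the standard Gaussian density on $\mathbb R^S$. Each slab $\{0\le a_s\le r\}$ has Gaussian measure at most $Cr$.

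Since $\lambda=0$, the set $\{V_s(b_s)=V_{s'}(b_{s'})\}$ is an increasing curve in the coordinates $(b_s,b_{s'})$. Its $r$-neighborhood meets each line of direction $\mathbf e_s-\mathbf e_{s'}$ in a set of length at most $2\sqrt2\,r$. This neighborhood therefore also has Gaussian measure at most $Cr$. A union bound proves (2). ∎
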